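# The Law of the Iterated Logarithm for Orthogonal Polynomial Density Estimators: Riesz Means for Every Compactly Supported Weight, and a Counterexample for Partial Sums

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $w$ be any weight of bounded support in $\mathbb R^d$, and $f$ a density with $f/w$ bounded. We prove an exact law of the iterated logarithm, at almost every point where $f>0$, for the estimators formed from Fejér means, or Riesz means of any positive order, of the expansion in the polynomials orthogonal for $w$. The degree $m$ must tend to infinity without abrupt changes and satisfy $m^d\log\log n/n\to0$. We also show that these means converge almost everywhere for every function in $L^2(w)$, so that the estimators are strongly consistent. For partial sums the law is false. For each $m=[n^\beta]$, $0<\beta<1$, there is a weight, smooth and positive on $(-1,1)$, for which it fails almost everywhere, even with $\log\log n$ replaced by a prescribed sequence of order $o(\log n)$.

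## 1. Introduction and Summary

Let the weight $w$ be a probability density with bounded support in $\mathbb R^d$, and put $d\mu=w\,dx$. Let $p_\alpha$, indexed by multi-indices $\alpha$, be real polynomials of total degree $|\alpha|$ which are orthonormal in $L^2(\mu)$. Suppose $X_1,X_2,\ldots$ are independent with unknown density $f=gw$. Estimating the coefficients of $g$ by sample means leads to

$$\hat f_n(x)=w(x)\sum_\alpha\varphi(|\alpha|/m)\,\hat a_{n\alpha}\,p_\alpha(x),\qquad \hat a_{n\alpha}=n^{-1}\sum_{i=1}^np_\alpha(X_i),\tag{1}$$

where $m=m(n)$. If $\varphi$ is the indicator of $[0,1]$, this is a partial sum. If $\varphi(t)=(1-t)_+^\delta$, it is a Riesz mean of order $\delta$, and $\delta=1$ gives the Fejér mean.

Hall [9] found exact almost sure rates for kernel estimators, for trigonometric partial sums and Fejér means, and for Legendre partial sums. In the last case he assumed $m^3(\log n)^4/(n\log\log n)\to0$. He offered these as instances of a more general law. For kernel estimators the law is now known in every dimension, for regular bandwidths with $nh^d/\log\log n\to\infty$; see Deheuvels and Mason [5] and Arcones [2]. For polynomial estimators there is an obstacle. Hall's proof rests on bounds for the polynomials and their derivatives over the whole support, and a general weight admits no such bounds.

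We show that whether the law extends to all weights depends on how the series is summed.

* For Riesz means of any positive order it holds for **every** weight of bounded support, in every dimension, at almost every point where $f>0$. We need only that $f/w$ is bounded and that $m$ satisfies the conditions usual for the reciprocal of a bandwidth (Theorem 2). The support may be any compact set of positive measure, and the weight may be unbounded or may vanish arbitrarily fast.
* For every such weight, the Riesz means of every $g\in L^2(\mu)$ converge $\mu$-almost everywhere (Theorem 3). This disposes of the bias.
* For partial sums with $m=[n^\beta]$ the law can fail almost everywhere, even when $f=w$ and $w$ is smooth and positive on $(-1,1)$ (Theorem 4). Thus Hall's Legendre theorem does not extend to general weights.

For $d=1$, almost everywhere Cesàro summability goes back to Freud [8] and Tandori [18], whose arguments need $\sum_{j\le m}p_j^2(x)=O(m)$. Under Szegő's condition Máté and Nevai [14] proved this bound, and Máté, Nevai and Totik [15] found the limit. Eichinger, Lukić and Simanek [7] determined the shape of the reproducing kernel near the diagonal for general measures on the line. In several variables, see Dunkl and Xu [6] for summability with classical weights, and Kroó and Lubinsky [10] and Berman and Ortega-Cerdà [4] for kernels on regular domains.

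Information near the diagonal does not decide our question, since the estimator in Theorem 4 has the classical asymptotic variance. What matters is the effect of rare observations at which the polynomials are very large. Our main estimate says that, after Riesz summation, their relative contribution to the variance is summable over the dyadic ranges of $m$.

Section 2 gives a law of the iterated logarithm for arrays with this summability property. Section 3 contains the estimates for polynomials. Sections 4 and 5 treat the random error and the bias of Riesz means, and Section 6 treats partial sums. The letters $C$ and $c$ denote positive constants whose values may change. The Lebesgue measure of a set $A$ is $|A|$, and $B(x,r)$ is a ball in $\mathbb R^d$.

## 2. A Law of the Iterated Logarithm for Unbounded Triangular Arrays

Let $X_1,X_2,\ldots$ be independent and identically distributed, and let $K_m$ be real functions indexed by real $m\ge1$. Define

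$$T_n=\sum_{i=1}^n[K_{m(n)}(X_i)-EK_{m(n)}(X_i)],\qquad \sigma_m^2=\operatorname{var}K_m(X_1).$$

We assume Hall's regularity condition,

$$m(n)\to\infty,\qquad m(n')/m(n)\to1\ \text{ whenever } n\to\infty \text{ and } n'/n\to1,\tag{2}$$

together with

$$m(n)^d\log\log n/n\to0.\tag{3}$$

Let $H$ be a separable Hilbert space of functions on $[1,4]$ whose unit ball is uniformly bounded and equicontinuous. Suppose that for $k=0,1,\ldots$ the function

$$\xi_k(y):\ t\mapsto2^{-kd/2}K_{t2^k}(y)$$

belongs to $H$ and depends measurably on $y$. Write $\xi_k$ for $\xi_k(X_1)$, and $\phi(n)=(2n\log\log n)^{1/2}$.

**Theorem 1.** *Assume* (2) *and* (3), *and that for some constant $B$,*

$$\sup_kE\|\xi_k\|^2<\infty,\qquad\sum_kE\big[\|\xi_k\|^2;\ \|\xi_k\|^2>B2^{kd}\big]<\infty.\tag{4}$$

*Then $T_n=O(m(n)^{d/2}\phi(n))$ almost surely (a.s.). If also*

$$\liminf_{m\to\infty}m^{-d}\sigma_m^2>0,\tag{5}$$

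*then*

$$\limsup_{n\to\infty}\pm T_n/[\sigma_{m(n)}\phi(n)]=1\quad\text{a.s.}$$

*Proof.* We use three facts about independent centred random vectors $Y_i$ in a separable Hilbert space.

(a) If they are identically distributed with $E\|Y_1\|^2<\infty$, then $\limsup\|Y_1+\cdots+Y_n\|/\phi(n)\le(E\|Y_1\|^2)^{1/2}$ a.s. [11, Chapter 8].

(b) If $\|Y_i\|\le b$ and $V=\sum_{i\le n}E\|Y_i\|^2$, then by [16, Theorem 3.4],
$$P\Big(\max_{l\le n}\|Y_1+\cdots+Y_l\|\ge u\Big)\le2\exp\{-u^2/(2V+2bu)\}.$$

(c) If the variables in (b) are real and $\varepsilon>0$, then $P(Y_1+\cdots+Y_n>u)\ge\exp\{-(1+\varepsilon)u^2/2V\}$, provided $V/u^2$ and $bu/V$ are smaller than a constant depending on $\varepsilon$. This is Kolmogorov's inequality [11, Lemma 8.1].

Write $\xi_k=\xi_k'+\xi_k''$, where $\xi_k'=\xi_k$ if $\|\xi_k\|^2\le B2^{kd}$ and $\xi_k'=0$ otherwise. Let $Z'_{nk}$ and $Z''_{nk}$ be the centred sums of the two parts over $X_1,\ldots,X_n$. By (4), the whole sequence $(\xi''_k)_{k\ge k_0}$ is a square integrable random element of $\ell^2(H)$, whose second moment tends to zero as $k_0\to\infty$. Hence (a) gives

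$$\lim_{k_0\to\infty}\limsup_{n\to\infty}\sup_{k\ge k_0}\|Z''_{nk}\|/\phi(n)=0\quad\text{a.s.}\tag{6}$$

The functions $s_k(t)=2^{-kd/2}\sigma_{t2^k}$ are uniformly bounded and equicontinuous on $[1,4]$. The standard deviation of $\xi'_k(t)$ is $s_k(t)+o(1)$, uniformly in $t$. Under (5), $s_k(t)\ge c$ for large $k$.

Let $\rho>1$ and $n_j=[\rho^j]$. Write $m(n_j)=t_j2^{k_j}$ with $3/2\le t_j<3$, and put $s^{(j)}=s_{k_j}(t_j)$. By (3), the bound on $\|\xi'_{k_j}\|$ is $o((n_j/\log\log n_j)^{1/2})$. So (b) and the Borel–Cantelli lemma show that a.s., for large $j$,

$$\max_{n\le n_j}\|Z'_{nk_j}\|\le C\phi(n_j),\tag{7}$$

with $C$ independent of $\rho$. Under (5) they also give

$$\max_{n\le n_j}|Z'_{nk_j}(t_j)|\le(1+\varepsilon)s^{(j)}\phi(n_j).\tag{8}$$

By (2), if $\rho$ is near 1 and $j$ is large, then $t=m(n)2^{-k_j}$ is as near to $t_j$ as we please for all $n_{j-1}<n\le n_j$. Since $2^{-k_jd/2}T_n=(Z'_{nk_j}+Z''_{nk_j})(t)$, the first assertion follows from (6) and (7). Using (8) and equicontinuity as well, and letting $\rho\downarrow1$ and $\varepsilon\downarrow0$, we get $\limsup|T_n|/[\sigma_{m(n)}\phi(n)]\le1$.

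Now take $\rho$ large. The variables $\Delta_j=Z'_{n_jk_j}(t_j)-Z'_{n_{j-1}k_j}(t_j)$ are independent, and by (c),
$$P\{\Delta_j>(1-\varepsilon)(1-\rho^{-1})^{1/2}s^{(j)}\phi(n_j)\}\ge1/j$$
for large $j$. These events therefore occur infinitely often. By (b), $|Z'_{n_{j-1}k_j}(t_j)|\le2\rho^{-1/2}s^{(j)}\phi(n_j)$ eventually. Apply (6), and let $\rho\to\infty$ and $\varepsilon\to0$. The same argument applies to $-K_m$. ∎

## 3. Orthogonal Polynomials for an Arbitrary Weight

In Sections 3–5 we suppose, after a change of scale, that the support of $\mu$ has diameter at most 1. Let $\mathcal P_m$ denote the polynomials of degree at most $m$, and define

$$S_m(x,y)=\sum_{|\alpha|\le m}p_\alpha(x)p_\alpha(y),\qquad\Lambda_m(z)=\sum_{|\alpha|\le m}|p_\alpha(z)|^2,\quad z\in\mathbb C^d.$$

Both are zero for $m<0$. Recall that $\Lambda_m(z)$ is the maximum of $|P(z)|^2$ over complex $P\in\mathcal P_m$ with $\int|P|^2d\mu\le1$.

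**Lemma 1.** *For $\mu$-almost every $x$ there is a constant $\Gamma$ such that*

$$\Lambda_m(x+z)\le\Gamma m^de^{\Gamma m|z|}\qquad(m\ge1,\ z\in\mathbb C^d).\tag{9}$$

*Proof.* The argument is in the spirit of Benedicks' work [3] on harmonic functions in slit domains. For $P\in\mathcal P_m$ put $u=m^{-1}\log^+|P|$, and let $M_s(r)$ be the maximum of $u(s+z)$ over complex $|z|\le r$. The function $u$ is plurisubharmonic, and $M_s(Lr)\le M_s(r)+\log L$ for $L\ge1$. We need two further inequalities.

First, there are $L>1$ and $\eta<1$, depending only on $d$, such that

$$M_s(r)\le\eta M_s(Lr)\quad\text{if $u$ vanishes on at least half of } B(s,r).\tag{10}$$

To see this take $s=0$, $r=1$ and $L=2+2\sqrt d$. In the upper half of the disc $|\zeta|<2$, the harmonic measure of any point with $|\zeta-i|\le\frac12$ dominates a fixed multiple of Lebesgue measure on $[-1,1]$. Applying this in each variable gives $u\le(1-c)M_0(L)$ on the polydisc $\{|z_l-i|\le\frac12,\ l\le d\}$. If $|z|\le1$, the complex ball with centre $z$ and radius $L-1$ contains this polydisc. The mean value inequality now gives (10).

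Secondly,

$$M_s(r)\le Cr\int_{\mathbb R^d}u(s+t)(|t|+r)^{-d-1}dt.\tag{11}$$

Take $s=0$. The mean value inequality bounds $M_0(r)$ by $Cr^{-2d}\iint u(a+iy)\,da\,dy$, taken over real $|a|,|y|\le2r$. Poisson's inequality gives
$$u(a+iy)\le\pi^{-1}\int u(a+\lambda y)(1+\lambda^2)^{-1}d\lambda.$$
Integrate first in $a$ if $|\lambda|\le1$, and first in $y$ otherwise. With $R=r(1+|\lambda|)$ this yields
$$r^{-2d}\iint u(a+\lambda y)\,da\,dy\le CR^{-d}\int_{|t|\le2R}u(t)\,dt.$$
Hence $M_0(r)\le Cr\int_r^\infty R^{-d-2}\int_{|t|\le2R}u\,dt\,dR$, which implies (11).

For a positive integer $N$, let $G$ be the compact set of points $s$ such that $\{w\ge1/N\}$ fills at least three quarters of $B(s,r)$ for every $r\le1/N$. As $N$ varies these sets cover $\mu$-almost every point. Let $D(y)=\operatorname{dist}(y,G)$ and $\gamma=\log(1/\eta)/\log L$. For almost every $x\in G$ the Marcinkiewicz integral

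$$\int_{|t|\le1}D(x+t)^\gamma|t|^{-d-\gamma}dt\tag{12}$$

is finite, because by Fubini's theorem its integral over $G$ is at most $C|\{0<D\le1\}|$. Fix such an $x$.

Suppose $\int|P|^2d\mu\le1/(Nm^d)$. Then $u=0$ on $\{w\ge1/N\}$, apart from a set of measure at most $m^{-d}$. So (10) applies whenever $s\in G$ and $C/m\le r\le1/N$. By iteration,

$$M_s(r)\le C\{(r+m^{-1})/R\}^\gamma M_s(R)\qquad(s\in G,\ 0\le r\le R\le1/N).\tag{13}$$

For large $m$, (10) also gives $M_x(1/N)\le\eta[M_x(1/N)+\log L]$, and therefore

$$u(x+z)\le C+\log^+(N|z|).\tag{14}$$

Let $A\ge1$ and put
$$Q=\int u(x+t)(|t|+A/m)^{-d-1}dt<\infty.$$
By (11), $M_x(r)\le CQr$ for $r\ge A/m$. Let $|t|\le\tau\le1/(2N)$, and let $m$ be large. Apply (13) at a point $s\in G$ nearest to $x+t$, with $r=D(x+t)$ and $R=|t|+A/m$. Since $M_s(R)\le M_x(3R)$, we obtain
$$u(x+t)\le CQ\,[D(x+t)+m^{-1}]^\gamma(|t|+A/m)^{1-\gamma}.$$
Substitute this in the definition of $Q$, and use (14) for $|t|>\tau$. The result is
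$$Q\le C_{\tau,N}+CQ\Big[\int_{|t|\le\tau}D(x+t)^\gamma|t|^{-d-\gamma}dt+A^{-\gamma}\Big],$$
where $C$ depends only on $d$. By (12) we may choose $\tau$ and $A$ so that the last term is at most $Q/2$. Then $Q\le2C_{\tau,N}$, and so $\log|P(x+z)|\le C(m|z|+A)$. This proves (9) for large $m$. The other values of $m$ are covered by increasing $\Gamma$. ∎

For $\Gamma\ge1$, let $F=F_\Gamma$ be the set of $x$ which satisfy (9) and

$$\Gamma^{-1}r^d\le\mu(B(x,r))\le\Gamma r^d\qquad(0<r\le1).\tag{15}$$

These sets are closed and cover $\mu$-almost every point. From now on we fix a nonempty $F$, and constants may depend on $\Gamma$. The next lemma shows that, however large $\Lambda_m$ may be in the gaps of $F$, its integral there is under control.

**Lemma 2.** *If $s\in F$, $m\ge1$ and $mr\ge1$, then $\int_{B(s,r)}\Lambda_m\,d\mu\le C(mr)^d$.*

*Proof.* Let $\mathbf p=(p_\alpha)_{|\alpha|\le m}$, and let $\mathbf t$ be the sum of the terms of degree less than $l=\lceil2\Gamma mr\rceil$ in its Taylor expansion at $s$. For $y\in B(s,r)$, apply Cauchy's inequalities on $|\zeta|=2$ to $\mathbf p(s+\zeta(y-s))$. By (9),
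$$|\mathbf p(y)-\mathbf t(y)|\le2^{1-l}(\Gamma m^d)^{1/2}e^{\Gamma mr}\le Cm^{d/2}.$$
The values of $\mathbf t$ lie in a subspace of dimension at most $l^d$. Let $\Pi$ be the orthogonal projection onto it. Orthonormality gives $\int|\Pi\mathbf p|^2d\mu\le l^d$. Since $\Lambda_m\le|\Pi\mathbf p|^2+|\mathbf p-\mathbf t|^2$, the lemma follows from (15). ∎

For odd $l$, the function $q_l(z)=\sin(l\arcsin|z|)/(l|z|)$ on the real unit ball is a polynomial of degree $l-1$. It satisfies $q_l(0)=1$ and $|q_l(z)|\le\min\{1,(l|z|)^{-1}\}$. Its extension to $\mathbb C^d$ is bounded by an absolute constant for $|z|\le1/(2l)$. Let $\theta_k=q_l^{2d+2}$, where $l$ is the largest odd integer for which this has degree at most $2^k$. Then

$$\begin{aligned}0\le\theta_k(z)&\le C(1+2^k|z|)^{-2d-2}&&(z\in\mathbb R^d,\ |z|\le1),\\ |\theta_k(z)-1|&\le\tfrac12&&(z\in\mathbb C^d,\ |z|\le c2^{-k}).\end{aligned}\tag{16}$$

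Using $\theta_k(\cdot-x)$ as a test polynomial, we see that

$$\Lambda_m(x)\ge cm^d\qquad(x\in F,\ m\ge1).\tag{17}$$

The comparison of kernels of two degrees in the next proof follows an idea of Lubinsky [13].

**Lemma 3.** *For $y$ in the support of $\mu$ and $Mr\ge1$,*
$$M^{-1}\int_0^M\!\int_{|x-y|>r}S_m(x,y)^2\,d\mu(x)\,dm\le C(Mr)^{-1/2}\Lambda_M(y).$$

*Proof.* We may assume $r\le1$. The polynomial $R=q_l(\cdot-y)S_{m-l}(\cdot,y)$ belongs to $\mathcal P_m$. By the reproducing property,
$$\int[S_m(\cdot,y)-R]^2d\mu=\Lambda_m(y)-2\Lambda_{m-l}(y)+\int R^2d\mu\le\Lambda_m(y)-\Lambda_{m-l}(y).$$
The inner integral in the lemma is therefore at most $2[\Lambda_m(y)-\Lambda_{m-l}(y)]+2(lr)^{-2}\Lambda_M(y)$. Its average over $m$ is at most $2[l/M+(lr)^{-2}]\Lambda_M(y)$. Choose an odd $l$ between $(M/r)^{1/2}$ and $3(M/r)^{1/2}$. ∎

## 4. Fejér and Riesz Estimators

Let $\hat f_n$ be defined by (1), with

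$$\varphi(t)=(1-t)_+^\delta\,\varphi_0(t),\qquad\delta>0,\quad\varphi_0\in C^\infty[0,\infty),\quad\varphi_0(0)=1.\tag{18}$$

This includes the Fejér, Riesz and Bochner–Riesz means, and smooth cut-offs. Put

$$v_m(x)=w(x)\sum_\alpha\varphi(|\alpha|/m)^2p_\alpha(x)^2.$$

This quantity does not involve $f$. By (9) and (17) it is of exact order $m^d$ at $\mu$-almost every point.

**Theorem 2.** *Let $w$ be any weight of bounded support in $\mathbb R^d$, let $f=gw$ with $g$ bounded, and assume* (18). *Then for almost every $x$ with $f(x)>0$, and every sequence $m=m(n)$ satisfying* (2) *and* (3),

$$\limsup_{n\to\infty}\pm[\hat f_n(x)-E\hat f_n(x)]\,\{n/(2v_m(x)\log\log n)\}^{1/2}=f(x)^{1/2}\quad\text{a.s.}$$

For example, if $w$ satisfies Szegő's condition on $(-1,1)$, then by [15] and partial summation,
$$v_m(x)\sim m\,\pi^{-1}(1-x^2)^{-1/2}\int_0^1\varphi^2(t)\,dt$$
almost everywhere. The theorem does not require $m^{-d}v_m(x)$ to converge.

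*Proof.* We apply Theorem 1, at points $x\in F$, to
$$K_m(x,y)=\sum_\alpha\varphi(|\alpha|/m)p_\alpha(x)p_\alpha(y).$$

Choose $\gamma\in(\frac12,1)$ and $a\in(0,1)$ with $\gamma+a<\frac12+\delta$. Let $H$ be the $L^2$ Sobolev space of order $\gamma$ on $[1,4]$, which embeds in a Hölder space. For $\lambda\ge0$, let $\Phi(\lambda)$ be the function
$$t\mapsto\varphi(\lambda/t)=t^{-\delta}\varphi_0(\lambda/t)(t-\lambda)_+^\delta.$$
Locally $t_+^\delta$ belongs to the Sobolev space of order $\gamma+a$. It follows that $\Phi$ is a Hölder continuous map into $H$, with exponent $a$. Also $\Phi(0)=1$, and $\Phi(\lambda)=0$ for $\lambda\ge4$. In the notation of Section 2,
$$\xi_k(x,y)=2^{-kd/2}\sum_\alpha\Phi(2^{-k}|\alpha|)\,p_\alpha(x)p_\alpha(y).$$

Put $M=2^{k+2}$. By orthonormality and (9), $\int\|\xi_k(x,y)\|^2d\mu(y)\le C$ for $x\in F$. This gives the first half of (4).

We next show that for $y$ in the support and $2^kr\ge1$,

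$$\int_{|x-y|>r}\|\xi_k(x,y)\|^2d\mu(x)\le C(2^kr)^{-a/4}\,2^{-kd}\Lambda_M(y).\tag{19}$$

Let $\Phi_\varepsilon(\lambda)$ be the mean of $\Phi$ over $[\lambda,\lambda+\varepsilon]$. Then $\|\Phi-\Phi_\varepsilon\|\le C\varepsilon^a$ and $\|\Phi_\varepsilon'\|\le C/\varepsilon$. By orthonormality, $\Phi-\Phi_\varepsilon$ contributes at most $C\varepsilon^{2a}2^{-kd}\Lambda_M(y)$. Since
$$\sum_\alpha\Phi_\varepsilon(2^{-k}|\alpha|)p_\alpha(x)p_\alpha(y)=-\int_0^4\Phi_\varepsilon'(\lambda)S_{\lambda2^k}(x,y)\,d\lambda,$$
Lemma 3 bounds the contribution of $\Phi_\varepsilon$ by $C\varepsilon^{-2}(2^kr)^{-1/2}2^{-kd}\Lambda_M(y)$. Taking $\varepsilon=(2^kr)^{-1/8}$ proves (19).

Now consider the second half of (4). The Cauchy–Schwarz inequality gives $\|\xi_k(x,y)\|^2\le C2^{-kd}\Lambda_M(x)\Lambda_M(y)$. By (9) this is at most $B2^{kd}$, for a constant $B$, when $x\in F$ and $\operatorname{dist}(y,F)\le2^{-k}$. The remaining points of the support lie in the layers
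$$V_j=\{y\in\operatorname{supp}\mu:\ 2^{-j}<\operatorname{dist}(y,F)\le2^{1-j}\},\qquad1\le j\le k.$$

Take a maximal $2^{-j}$-separated subset of $V_j$, with $N_j$ points. The open balls of radius $2^{-j-1}$ about these points are disjoint, and lie in $\{2^{-j-1}<\operatorname{dist}(\cdot,F)<2^{2-j}\}$. These last sets have bounded overlap and bounded union, so
$$\sum_jN_j2^{-jd}<\infty.$$
Moreover $V_j$ is covered by $N_j$ balls of radius $2^{2-j}$ centred on $F$. Lemma 2 therefore gives $2^{-kd}\int_{V_j}\Lambda_M\,d\mu\le CN_j2^{-jd}$ for $j\le k$. Integrating first in $x$ and using (19), we find

$$\sum_k\int_F\int_{\operatorname{dist}(y,F)>2^{-k}}\|\xi_k(x,y)\|^2\,d\mu(y)\,d\mu(x)\le C\sum_k\sum_{j\le k}2^{-(k-j)a/4}N_j2^{-jd}<\infty.$$

As $g$ is bounded, (4) holds for $\mu$-almost every $x\in F$.

It remains to compute the variance. At $\mu$-almost every $x\in F$,

$$\int_{B(x,r)}|g-g(x)|\,d\mu=o(r^d)\qquad(r\to0).\tag{20}$$

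Let $R\ge2$. For $|y-x|\le R/m$, (9) gives $|K_m(x,y)|\le C_Rm^d$. By (19) and symmetry,
$$\int_{|y-x|>R/m}K_m(x,y)^2d\mu(y)\le CR^{-a/4}m^d.$$
Let $m\to\infty$ and then $R\to\infty$, using (15) and (20). We obtain
$$\int K_m(x,\cdot)^2|g-g(x)|\,d\mu=o(m^d),\qquad\int|K_m(x,\cdot)|\,g\,d\mu=o(m^{d/2}).$$
Thus $w(x)^2\sigma_m^2=f(x)v_m(x)+o(m^d)$. Condition (5) holds when $f(x)>0$, and Theorem 1 completes the proof. ∎

## 5. The Bias

For $g\in L^2(\mu)$ put $a_\alpha=\int gp_\alpha\,d\mu$, and
$$S_mg=\sum_{|\alpha|\le m}a_\alpha p_\alpha,\qquad K_mg=\sum_\alpha\varphi(|\alpha|/m)a_\alpha p_\alpha.$$
Then $E\hat f_n=wK_mg$.

**Theorem 3.** *Let $w$ be any weight of bounded support in $\mathbb R^d$, and assume* (18). *For every $g\in L^2(\mu)$, both $S_{2^k}g$ and $K_mg$ converge to $g$ $\mu$-almost everywhere.*

Combine this with the first assertion of Theorem 1. Under the conditions of Theorem 2 we obtain $\hat f_n(x)\to f(x)$ a.s., for almost every $x$.

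*Proof.* For $x\in F$ define the local average
$$A_kg(x)=\int\theta_k(y-x)g(y)\,d\mu(y)\Big/\int\theta_k(y-x)\,d\mu(y).$$
By (15) and (16), its kernel is at most $C2^{kd}(1+2^k|y-x|)^{-2d-2}$. Hence $A_kg(x)\to g(x)$ wherever (20) holds. Since the kernel is a polynomial of degree at most $2^k$ in $y$, we have $A_kg=A_kS_{2^k}g$.

We claim that for $P\in\mathcal P_{2^j}$ and $j\le k$,

$$\|P-A_kP\|_{L^2(F,\mu)}\le C2^{j-k}\|P\|_{L^2(\mu)}.\tag{21}$$

Put $e_j(x,y)=2^{jd}(1+2^j|y-x|)^{-d-1}$, and
$$P^*(x)^2=\int e_j(x,y)|P(y)|^2d\mu(y).$$
Since $\mu(F\cap B(y,r))\le Cr^d$ for all $y$ and $r$, we have $\|P^*\|_{L^2(F,\mu)}\le C\|P\|_{L^2(\mu)}$.

Apply (9) to the polynomial $\theta_j(\cdot-x)P$, and use (16). This gives $|P(x+z)|\le CP^*(x)$ for complex $|z|\le c2^{-j}$. By Cauchy's inequalities,
$$|P(y)-P(x)|\le C2^j|y-x|P^*(x)\qquad\text{for }|y-x|\le c2^{-j-1}.$$
These $y$ contribute at most $C2^{j-k}P^*(x)$ to $|A_kP(x)-P(x)|$. For the other $y$ the kernel of $A_k$ is at most $C2^{j-k}e_j(x,y)$, and the Cauchy–Schwarz inequality gives the same bound. This proves (21).

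Let $g_0=S_1g$ and $g_j=S_{2^j}g-S_{2^{j-1}}g$. By (21),
$$\sum_k\|S_{2^k}g-A_kg\|_{L^2(F,\mu)}^2\le C\sum_k\Big(\sum_{j\le k}2^{j-k}\|g_j\|_{L^2(\mu)}\Big)^2\le C\|g\|_{L^2(\mu)}^2.$$
Thus $S_{2^k}g\to g$ $\mu$-almost everywhere on each $F_\Gamma$.

The passage to the means is the classical one of Kolmogorov, Kaczmarz and Zygmund (see [1]). The function $t\mapsto K_{t2^k}g(x)-S_{2^k}g(x)$ lies in $H$. By the Hölder continuity of $\Phi$, the $\mu$-integral of its squared norm is at most
$$C\sum_{|\alpha|\le2^{k+2}}(2^{-k}|\alpha|)^{2a}a_\alpha^2.$$
This is summable in $k$, and the theorem follows. ∎

The last step also gives a rate. Suppose $\sum|\alpha|^{2s}a_\alpha^2<\infty$ for some $s>0$, and $1-\varphi(t)=O(t^p)$ as $t\to0$ for an integer $p>s$. Then $\|\Phi(\lambda)-1\|\le C\min(1,\lambda^p)$. The same calculation, applied to $2^{ks}(K_{t2^k}g-g)$, shows that $K_mg-g=o(m^{-s})$ $\mu$-almost everywhere.

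So if in addition $g$ is bounded and $m=(n/\log\log n)^{1/(2s+d)}$, Theorem 2 holds with $f(x)$ in place of $E\hat f_n(x)$. The exact almost sure rate is then $(\log\log n/n)^{s/(2s+d)}$, whatever the weight.

## 6. Partial Sum Estimators

Let $d=1$, $0<\beta<1$ and $m=m(n)=[n^\beta]$. Consider
$$\tilde f_n(x)=w(x)\,n^{-1}\sum_{i=1}^nS_m(x,X_i).$$
For constant $w$ on $(-1,1)$ this is Hall's Legendre estimator, and his conditions on $m$ hold if $\beta<1/3$.

**Theorem 4.** *Let $0<\beta<1$ and $1\le\lambda_n=o(\log n)$. There is a probability density $w$ on $(-1,1)$, positive and infinitely differentiable on that interval, such that when $f=w$,*
$$\limsup_{n\to\infty}|\tilde f_n(x)-f(x)|\,\{n/(m\lambda_n)\}^{1/2}=\infty\quad\text{a.s.}$$
*for almost every $x\in(-1,1)$.*

Here $\tilde f_n$ is unbiased. By [15] its variance is asymptotic to $mf(x)/\{n\pi(1-x^2)^{1/2}\}$ almost everywhere, exactly as in the Legendre case. The construction uses tall narrow peaks accumulating at 1, and leaves open whether a bounded weight can behave in this way.

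We may suppose $\lambda_n$ nondecreasing. The degree rises from $m-1$ to $m$ at sample size $n_m=\lceil m^{1/\beta}\rceil$. For any probability measure $\mu$ on $[-1,1]$ with infinite support, take its orthonormal polynomials $p_m$ and a sample from $\mu$, and put
$$Y_m=\Big|\sum_{i<n_m}p_m(X_i)\Big|\Big/(m\,n_m\lambda_{n_m})^{1/2}.$$
We shall make $Y_m$ large by arranging that many of the $p_m$ put a fixed fraction of their norm on a single rare point.

**Lemma 4.** *Let $\mu_0$ be a probability measure with infinite support in $[-1,a]$, let $I\subset(a,1)$ be a closed interval of positive length, and let $\varepsilon>0$. There is a finitely supported measure $\nu$ on $I$, of arbitrarily small mass $|\nu|$, such that for $\mu=(1-|\nu|)\mu_0+\nu$,*
$$P(Y_m>1/\varepsilon\text{ for some }m>1/\varepsilon)>1-\varepsilon.$$

*Proof.* Let $b$ be a large integer. Limits are taken as $b\to\infty$, and constants do not depend on $b$. Choose $L=L(b)\ge1$ with
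$$L=o(\log b),\qquad L/\lambda_{n_{b^2}}\to\infty.$$
Put $J=[b^{1/4}]$. Let $c_1,\ldots,c_b$ lie in the middle third of $I$, with spacing $h=|I|/(3b)$. Let $U_1,\ldots,U_b$ be independent and uniform on $[1,2]$, and put $r_v=\exp(-BbU_v)$. The positive integer $B$ is fixed below.

The measure $\nu$ consists of $b$ clusters. Cluster $v$ has atoms at
$$y_{v0}=c_v,\qquad y_{vj}=c_v+r_vb^{-j}\quad(1\le j\le J),$$
with respective masses
$$\kappa_0=b^{-3/2},\qquad\kappa_j=L^{-1}(jb)^{-1-1/\beta}.$$
The $\kappa_j$ decrease, $\sum_{j\ge1}\kappa_j=o(\kappa_0)$, and $|\nu|\to0$.

*Step 1: the kernel at an atom.* Fix $v$, and write $y_j$ and $r$ for $y_{vj}$ and $r_v$. Let $\mu'$ be $\mu$ with this cluster removed. Its support is at distance at least $h/2$ from $y_0$. The estimates which follow are uniform in $v$, in the $U$'s, and in $0\le m\le b^2$.

Let $\Delta$ denote the Vandermonde determinant. Consider a random set of $m+1$ points with law proportional to $\Delta(x_0,\ldots,x_m)^2\prod d\mu(x_i)$. By the standard determinantal formula its intensity is $\Lambda_m\,d\mu$. Thus it contains $y_j$ with probability $\kappa_j\Lambda_m(y_j)$.

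Let $Z$ be its intersection with the cluster, and $N$ the size of $Z$. In the factors of $\Delta^2$ which join the cluster to its complement, replace each point of $Z$ by $y_0$. Since $r\le e^{-b}$, this changes the product by a factor $1+o(1)$. Integrating out the other points shows that the probability of a given $Z$ is proportional to
$$(1+o(1))\,W(Z)\,G_m(N),\qquad W(Z)=\Delta(Z)^2\prod_{y_i\in Z}\kappa_i.$$
Here $G_m(N)$ is the Gram determinant in $L^2(\mu')$ of the functions $(x-y_0)^i$, $N\le i\le m$. It is 1 for $N=m+1$, and 0 for larger $N$.

Among sets of size $N$, the set $Z_N=\{y_0,\ldots,y_{N-1}\}$ carries almost all the weight. Indeed, if $Z$ consists of $y_{i_1}>\cdots>y_{i_N}$, then $i_s\ge s$ for $s<N$. As $J^2/b\to0$,
$$|\Delta(Z)|=(1+o(1))\prod_{s<N}(rb^{-i_s})^{N-s}.$$
Hence
$$W(Z)/W(Z_N)\le(1+o(1))\,(\kappa_{i_N}/\kappa_0)\prod_{s<N}b^{-(i_s-s)},$$
and the sum of this bound over all $Z$ is $1+o(1)$. Consequently

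$$\kappa_j\Lambda_m(y_j)=P(N>j)+o(1).\tag{22}$$

Define
$$D_{mj}=\sup\Big\{Q(y_0)^2:\ \deg Q\le m-j,\ \int(x-y_0)^{2j}Q^2d\mu'\le1\Big\},$$
with $D_{mj}=0$ for $j>m$. Then $G_m(j+1)=D_{mj}G_m(j)$, and $D_{m,j+1}\le(2/h)^2D_{mj}$. Put
$$t_{mj}=\kappa_j\,r^{2j}\,b^{-j(j+1)}D_{mj}.$$
The preceding formulae show that $P(N=l)$ is proportional to $(1+o(1))\prod_{j<l}t_{mj}$. Also $t_{m,j+1}\le(2r/h)^2t_{mj}$, where $r/h\to0$.

Fix $\tau>0$. If $t_{mj}\le e^{-\tau}$, summing a geometric series gives $P(N>j)\le(e^{-\tau}+o(1))P(N\le j)$. If $t_{mj}\ge e^\tau$, it gives $P(N\le j)\le(e^{-\tau}+o(1))P(N>j)$. In view of (22),

$$t_{m-1,j}\le e^{-\tau}\ \text{ and }\ t_{mj}\ge e^{\tau}\quad\Longrightarrow\quad\kappa_jp_m(y_j)^2\ge\tanh(\tau/2)-o(1).\tag{23}$$

*Step 2: growth of $t_{mj}$.* Let $\ell$ be the Lagrange polynomial for the nodes $c_1,\ldots,c_b$ which equals 1 at $y_0$. On the disc $|z|\le2$,
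$$|\ell(z)|\le(3/h)^{b-1}/[(v-1)!\,(b-v)!]\le C^b.$$
For a sufficiently large fixed integer $A_0$, the polynomial
$$R(z)=\ell(z)\{(1+z)/(1+y_0)\}^{A_0b}$$
satisfies $|R|\le e^{-b}$ on $[-1,a]$. It vanishes at the other nodes, and $|R'|\le C^b$ on $[-1,1]$ by Cauchy's inequality. We fix $B$ so large that $|R|\le e^{-b}$ on the other clusters too.

Take $Q=R^{(2B+1)j}$, and put $A=1+(2B+1)(A_0+1)$. For $1\le j\le J$ and $m=Ajb$ we get $D_{mj}\ge4^{-j}e^{(4B+2)jb}$. Thus for large $b$,
$$\log t_{mj}\ge2jb-j\log4-j(j+1)\log b+\log\kappa_j>0.$$
On the other hand $t_{0j}=0$.

*Step 3: averaging.* We average over one parameter, as in Wegner's estimate [19]. The numbers $D_{mj}$ do not depend on $U_v$. So, given the other $U$'s, $\log t_{mj}$ is either $-\infty$ or uniform on an interval of length $2Bjb$. Take $\tau=1/(2A)$. With probability at least $\frac12$, $|\log t_{mj}|\ge\tau$ for all $m\le Ajb$.

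On this event, Step 2 and (23) provide an integer $m$ such that

$$1\le m\le Ajb,\qquad\kappa_jp_m(y_{vj})^2\ge\eta:=\tfrac12\tanh(\tau/2).\tag{24}$$

For an atom $y=y_{vj}$, $j\ge1$, let $m_y$ be the least such $m$, if there is one. Call $y$ *good* if $m_y$ exists and $m_y>\eta jb/8$.

Since $\int p_m^2d\mu=1$, at most $1/\eta$ atoms share a value of $m_y$. Consider a dyadic range $j_0\le j<2j_0\le J$. On average at least $j_0b/2$ of its atoms satisfy (24), and at most $j_0b/4$ of these have $m_y\le\eta j_0b/4$. So on average at least $j_0b/4$ are good. Each good atom in the range has $(n_{m_y}-1)\kappa_j\ge c/(Lj_0b)$. Summing over the ranges, we can fix values of $U_1,\ldots,U_b$ for which

$$\sum_{y\text{ good}}(n_{m_y}-1)\,\mu\{y\}\ge c(\log J)/L\to\infty.\tag{25}$$

*Step 4: the sample.* Call $(y,i)$ a *hit* if $y$ is good, $i<n_{m_y}$ and $X_i=y$. The probability of no hit is at most the exponential of minus the sum in (25), and so tends to zero.

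Suppose $(y_{vj},i)$ is a hit, and let $m=m_{y_{vj}}$. Conditionally, the other terms of $\sum_{l<n_m}p_m(X_l)$ have mean zero and total variance at most $n_m$. Their sum exceeds $\frac12(\eta/\kappa_j)^{1/2}$ in modulus with probability at most $4n_m\kappa_j/\eta$. Since $n_m\kappa_j\le C/(jb)$, the probability that this happens for some hit is at most
$$C\sum_{v,j}(jb)^{-2}\to0.$$
Therefore, with probability tending to one, there is an $m$ with $\eta b/8<m\le b^2$ and
$$Y_m^2\ge\eta/(4\kappa_j\,m\,n_m\lambda_{n_m})\ge cL/\lambda_{n_{b^2}}\to\infty.\qquad∎$$

*Proof of Theorem 4.* Put $z_i=1-2^{-i}$. Start with a smooth probability density $w_1$ which is positive precisely on $(-1,z_1)$. Suppose $w_i$ is positive precisely on $(-1,z_i)$. Apply Lemma 4 with $I\subset(z_i,z_{i+1})$. We obtain a measure $\nu_i$ and an integer $M_i$ such that

$$P\Big(\max_{2^i<m\le M_i}Y_m>2^i\Big)>1-2^{-i}.\tag{26}$$

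Each $p_m$ depends continuously on finitely many moments, so (26) persists under small weak perturbations of the measure. We may therefore replace $\nu_i$ by a smooth density $u_i$ of the same mass, positive precisely on $(z_{i-1},z_{i+1})$. Set $w_{i+1}=(1-|\nu_i|)w_i+u_i$.

Choose the successive masses summable, and so small that the $L^1$ limit $w$ still satisfies (26) for every $i$. On $(-1,1)$ this limit is a locally finite combination of $w_1$ and the $u_i$, with positive coefficients. Hence it is smooth and positive. By (26), $\limsup Y_m=\infty$ a.s.

Next we show that $p_m(x)$ is seldom small. Let $x_l$ be the zeros of $p_m$, and $\omega_l$ the Gauss quadrature weights. The Christoffel–Darboux formula gives $1/p_m'(x_l)=\rho_m\omega_lp_{m-1}(x_l)$, where $\rho_m=\int xp_{m-1}p_m\,d\mu$ has modulus at most 1 [17, §3.4]. By quadrature and the Cauchy–Schwarz inequality, $\sum_l|p_m'(x_l)|^{-1}\le1$.

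Boole's identity [12] states that for positive $b_l$, the set where $|\sum_lb_l/(x-x_l)|>t$ has measure $2\sum_lb_l/t$. Apply it separately to the positive and negative coefficients in the partial fraction expansion of $1/p_m$. This yields
$$|\{x:|p_m(x)|<\varepsilon\}|\le4\varepsilon.$$
So no subsequence of the $p_m$ tends to zero on a set of positive measure. Taking a subsequence along which $Y_m\to\infty$, and using Fubini's theorem, we conclude that for almost every $x$,

$$\limsup_{m\to\infty}|p_m(x)|\,Y_m=\infty\quad\text{a.s.}\tag{27}$$

Finally let $T_n=n[\tilde f_n(x)-f(x)]/w(x)$. Then
$$T_{n_m}-T_{n_m-1}=p_m(x)\sum_{i<n_m}p_m(X_i)+[S_m(x,X_{n_m})-1].$$
The last term is a.s. $o((mn_m)^{1/2})$ for almost every $x$, because
$$\sum_m(mn_m)^{-1}\int E[S_m(x,X_1)-1]^2d\mu(x)=\sum_mn_m^{-1}<\infty.$$
It now follows from (27) that $|T_n|/(n\,m(n)\lambda_n)^{1/2}$ is a.s. unbounded. ∎
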